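\documentclass[letterpaper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Communication-free sliding-mode control laws for bearing-based formation tracking over rooted switching graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider double-integrator followers that must reach a formation specified by bearings while the leaders translate with an unknown velocity. The followers have aligned frames, know a bound on the leaders' acceleration, and sense relative positions and velocities over a switching graph. They exchange no messages. We show that global asymptotic tracking with bounded inputs is possible even if the graph is never bearing rigid. At almost every instant, each follower needs only a path to a leader. When sensing between followers is reciprocal, it is then enough that the edges with infinite total active time determine the formation, and no dwell time, common clock or knowledge of the network is required. When sensing is directed, it is enough that the edges reachable from each follower determine its position, provided that every edge recurs within a known time and the followers share a clock and a numbering of the agents. For recurrent switching with a dwell time, the path condition and the determination condition are also necessary, even if communication along the sensing edges is allowed.
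\end{abstract}

\section{Introduction}
A formation specified by bearings is described through the directions between neighboring agents, and its position and size are fixed by a few leaders. Bearing rigidity \cite{ZZ16} and localizability \cite{ZZloc} tell when these data determine the followers' positions. In practice, occlusions and limited fields of view keep changing the set of neighbors that an agent can sense. The edges available at a given moment may then be far too few to determine the formation.

Most tracking results assume a fixed sensing graph. Leaders with constant velocity are tracked from bearings and bearing rates in \cite{ZLD19}. Time-varying velocities have been handled by feeding back the neighbors' accelerations \cite{ZZ17} and by distributed observers \cite{CH}. Vu and Trinh \cite[Theorem~1]{VT21} obtained global asymptotic tracking for double integrators by a sliding-mode law that uses no communication. They assume a fixed, infinitesimally bearing rigid formation, reciprocal sensing between followers, and known bounds on the leaders' velocity and acceleration. For single integrators, related laws exist for acyclic graphs \cite{TA22} and for unknown disturbance bounds \cite{NVPT}. For Euler--Lagrange agents on a fixed undirected graph, \cite{SLF26} gives local practical tracking from bearings and bearing rates. Rigidity can be relaxed when the desired bearings are persistently exciting and the desired velocities are known \cite{Tang22}. The closest work on changing graphs that we know of is \cite{LLX26}, which treats angle-constrained single integrators under denial-of-service attacks. For time-varying leader velocities, it proves convergence when every graph that occurs is localizable. When localizability is lost for a limited fraction of the time, it proves boundedness and repeated recovery.

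This paper extends the tracking result of \cite{VT21} to switching graphs of which none has to be localizable. The sensing requirements are no greater than in \cite{VT21}, the leaders' velocity may be unbounded, and bounded disturbances are allowed. We assume that, at almost every time, each follower has a path to a leader. Theorem~\ref{thm:rec} treats reciprocal sensing with arbitrary measurable switching. It needs only that the edges with infinite total active time determine the formation. Theorem~\ref{thm:dir} treats directed sensing, including cycles, when each follower's position is determined by the edges that it can reach. It needs a common clock, numbered agents and a known recurrence time for the edges. Theorem~\ref{thm:nec} shows that the graph conditions are necessary for recurrent switching with a dwell time. To our knowledge, asymptotic tracking of an unknown time-varying velocity without communication was not known for graphs that are never localizable.

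The difficulty is that a follower with one neighbor cannot tell a slow correction made by that neighbor from a maneuver of the leaders, and so copies both. We therefore use a relay only to match velocities, and make all corrections by short pulses. A pulse of width $\tau$ drags the other agents by $O(\tau^2)$, whatever displacement it produces. For reciprocal sensing, a bound on the total length of the corrections then shows that the accumulated drag is finite.

Several ingredients come from earlier work. The relay is that of variable-structure consensus tracking \cite{CR12}, studied on directed graphs in \cite{LCC16}. Positioning by pulses against dry friction appears in \cite{YT88}, and persistent edges are a standard tool for consensus \cite{HT13}. Our adaptation is in the spirit of \cite{WB84,DHS11}. The length bound is a continuous-time counterpart of a theorem of G\"unt\"urk and Thao \cite{GT19}. The second law carries out pairwise projections, as in gossip localization \cite{LTN23}, by the classical device of signaling through the plant \cite{KHY78,AM81,DDPS09}.

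Section II states the problem, and Section III contains the control laws and their analysis. Examples and conclusions follow in Sections IV and V. The length bound is proved in the Appendix.

Notations. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. The function $\sign$ acts on each component, with $\sign(0)=[-1,1]$.

\section{Problem formulation}
The agents move in $\mb{R}^d$, $d\ge2$. The leaders are $\mc{L}=\{1,\ldots,l\}$, $l\ge2$, and the $f=n-l$ followers are $\mc{F}=\{l+1,\ldots,n\}$. Their motion is governed by
\begin{align}
\dot p_i&=v_i=v_c, && i\in\mc{L},\label{eq:leader}\\
\dot p_i&=v_i,\quad \dot v_i=u_i+w_i, && i\in\mc{F},\label{eq:follower}
\end{align}
where $u_i$ is the input and $w_i$ is a disturbance.

Let $\mc{E}$ be a set of edges $(i,j)$ with tail $i\in\mc{F}$ and head $j\ne i$. Each edge has a measurable signal $a_{ij}:[0,\infty)\to\{0,1\}$. The edge is \emph{active} when $a_{ij}(t)=1$, which means that $i$ senses $j$. The active edges form the graph $\mc{G}(t)$, and $\mc{N}_i(t)$ is the set of agents sensed by $i$. Sensing is \emph{reciprocal} if, for every edge $(i,j)$ between followers, $(j,i)$ is an edge and $a_{ji}=a_{ij}$. The set of \emph{persistent} edges is
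\[
\mc{E}_\infty=\Big\{(i,j)\in\mc{E}:\int_0^\infty a_{ij}\,dt=\infty\Big\}.
\]

The desired formation $p^*(t)$ satisfies $\dot p_i^*=v_c$ for all $i$, $p_i^*=p_i$ for $i\in\mc{L}$, and $p_i^*\ne p_j^*$ for $(i,j)\in\mc{E}$. Put
\[
g_{ij}^*=\frac{p_j^*-p_i^*}{\|p_j^*-p_i^*\|},\qquad P_{ij}=I_d-g_{ij}^*g_{ij}^{*\top}.
\]
These quantities are constant. The actual bearing $g_{ij}$ is defined in the same way from $p$ when $p_i\ne p_j$.

We stack the errors $x_i=p_i-p_i^*$ of the followers in $x\in\mb{R}^{df}$. For any vector stacked in this way, a component with the index of a leader is understood to be zero. Define $D_{ij}\in\mb{R}^{d\times df}$ by
\[
D_{ij}x=P_{ij}(x_i-x_j).
\]
Then $\|D_{ij}\|^2\le2$. For the error vector, $D_{ij}x=P_{ij}(p_i-p_j)$.

\begin{Assumption}\label{as:sense}
The velocity $v_c$ is locally absolutely continuous, the $w_i$ are measurable, and $\|\dot v_c\|_\infty+\|w_i\|_\infty\le\delta$ almost everywhere, for a known $\delta>0$. The followers' frames are aligned. Follower $i$ knows $g_{ij}^*$ for its own edges, and measures $p_j-p_i$ and $v_j-v_i$ for each $j\in\mc{N}_i(t)$.
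\end{Assumption}

\begin{Assumption}\label{as:root}
For almost every $t$, the graph $\mc{G}(t)$ is rooted: it contains a directed path from each follower to some leader.
\end{Assumption}

Rigidity is replaced by the following property, which will be required only of a union of graphs.

\begin{Definition}\label{def:loc}
Given $\mc{E}'\subseteq\mc{E}$, let $\mc{R}_i$ consist of $i$ and the agents reachable from $i$ by directed paths in $\mc{E}'$. The set $\mc{E}'$ is \emph{localizing} if, for each $i\in\mc{F}$, the equations
\[
D_{\mu\nu}x=0\quad\text{for all }(\mu,\nu)\in\mc{E}'\text{ with }\mu\in\mc{R}_i
\]
imply $x_i=0$.
\end{Definition}

\begin{Lemma}\label{lem:loc}
(a) Suppose that $\mc{E}'$ contains the reverse of each of its edges between followers. Then $\mc{E}'$ is localizing if and only if the matrices $D_{ij}$, $(i,j)\in\mc{E}'$, have trivial common kernel.

(b) Let $\mc{E}'$ be localizing and let $\mc{C}\subseteq\mc{F}$ be one of its strongly connected components. If $x$ vanishes outside $\mc{C}$ and $D_{ij}x=0$ for all $(i,j)\in\mc{E}'$ with $i\in\mc{C}$, then $x=0$.
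\end{Lemma}
\begin{proof}
(a) Necessity is immediate. Conversely, let $x$ satisfy the equations of Definition~\ref{def:loc} for some $i$, and replace its components outside $\mc{R}_i$ by zero. Edges with tail in $\mc{R}_i$ are unaffected. An edge with tail outside $\mc{R}_i$ ends at a leader or outside $\mc{R}_i$, so its equation holds as well. The modified vector is thus zero, and $x_i=0$.

(b) Let $i\in\mc{C}$. An edge with tail in $\mc{R}_i\setminus\mc{C}$ cannot end in $\mc{C}$, so its equation holds trivially. Hence $x_i=0$.
\end{proof}

The condition in (a) says that the follower block $\mc{B}_{ff}$ of the bearing Laplacian is positive definite. It holds for an infinitesimally bearing rigid formation with at least two leaders \cite{ZZloc}. It also forces the graph to be rooted, since a group of followers cut off from the leaders could be translated freely. The setting of \cite{VT21} is therefore a special case of ours.

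\begin{Problem}\label{pb}
Under Assumptions \ref{as:sense}--\ref{as:root}, find control laws without communication for which the inputs remain bounded and, from every initial condition,
\begin{equation}\label{eq:goal}
p_i-p_i^*\to0,\quad v_i-v_c\to0,\quad g_{ij}\to g_{ij}^*
\end{equation}
for all $i\in\mc{F}$ and $(i,j)\in\mc{E}$.
\end{Problem}

The third limit follows from the first. As in \cite{VT21}, collisions are not modeled. Our laws remain defined when agents coincide.

\section{Main results}
The two control laws have the same form and differ in how their pulses are chosen. We first study this common form.

\subsection{Velocity relay with pulses}
\subsubsection{Proposed control law}
Choose $k>\delta$ and let $\alpha=k-\delta$. Follower $i$ applies
\begin{equation}\label{eq:u}
u_i=-k\sign(s_i)+\ddot b_i,\qquad s_i=\sum_{j\in\mc{N}_i(t)}(v_i-v_j),
\end{equation}
where the commanded displacement $b_i$ is a sum of pulses,
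\begin{equation}\label{eq:b}
b_i(t)=\sum_{m\ge1}\Delta_{i,m}\,\varphi\Big(\frac{t-t_{i,m}}{\tau_{i,m}}\Big).
\end{equation}
Here $\varphi(\theta)$ equals $0$ for $\theta\le0$, $2\theta^2$ on $[0,\frac12]$, $1-2(1-\theta)^2$ on $[\frac12,1]$, and $1$ for $\theta\ge1$. The \emph{step} $\Delta_{i,m}\in\mb{R}^d$ and the \emph{width} $\tau_{i,m}$ are chosen at the starting time $t_{i,m}$. A pulse has speed at most $2\|\Delta\|/\tau$ and acceleration at most $4\|\Delta\|/\tau^2$. A term with $\Delta=0$ is omitted from \eqref{eq:b}.

The starting times of each follower will be separated by a positive constant. Between starting times, the closed loop is a differential inclusion that is measurable in $t$ and upper semicontinuous in the state, with compact convex values and linear growth. Solutions therefore exist and extend to $[0,\infty)$ \cite{Fil88}. Our results hold for every solution.

\subsubsection{Stability analysis}
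Define the \emph{drag} $\eta_i=v_i-v_c-\dot b_i$. Then
\begin{equation}\label{eq:err}
\dot x=\dot b+\eta,\qquad \dot\eta_i\in-k\sign(s_i)+w_i-\dot v_c .
\end{equation}
The bounds in the next lemma do not involve the steps.

\begin{Lemma}\label{lem:drag}
Let Assumptions \ref{as:sense}--\ref{as:root} hold. Suppose that $t_{i,m+1}-t_{i,m}\ge h>0$ and that $\tau_{i,m}\to0$ as $m\to\infty$, for all $i\in\mc{F}$. Then there is $t_0$ such that, for $t_0\le t\le t'$,
\begin{align}
\|\eta(t)\|_\infty&\le 2k\sum_{t_{i,m}\in[t-h,t]}\tau_{i,m},\label{eq:drag1}\\
\int_t^{t'}\|\eta\|&\le C_0\sum_{t_{i,m}\in[t-h,t']}\tau_{i,m}^2,\label{eq:drag2}
\end{align}
where the sums run over the pulses of all followers and $C_0=4k^2f\sqrt{df}/\alpha$. In particular, $\eta\to0$.
\end{Lemma}
\begin{proof}
Let $M=\|\eta\|_\infty$. Let $\chi(t)=1$ if some pulse is in progress, and $\chi(t)=0$ otherwise. We first show that
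\begin{equation}\label{eq:M}
\dot M\le-\alpha+2k\chi\quad\text{almost everywhere on }\{M>0\}.
\end{equation}
The function $M$ is the maximum of the locally absolutely continuous functions $\pm\eta_{i,c}$, where $c$ is a coordinate. At almost every time these functions and $M$ are differentiable, and then each function attaining the maximum has derivative $\dot M$. By \eqref{eq:err}, $\dot M\le k+\delta=2k-\alpha$.

Suppose in addition that $\chi=0$ and, by symmetry, that $\eta_{\mu,c}=M>0$ for some $\mu$. Take a path in $\mc{G}(t)$ from $\mu$ to a leader, where $\eta$ is zero. Let $i$ be the last agent on it with $\eta_{i,c}=M$. Since $\dot b=0$, we have $s_{i,c}=\sum_{j\in\mc{N}_i(t)}(\eta_{i,c}-\eta_{j,c})$. All terms are nonnegative and one is positive. Thus $\dot M=\dot\eta_{i,c}\le-\alpha$, which proves \eqref{eq:M}.

Put $\tau_*=\alpha h/(12kf)\le h/12$. Choose $t_1$ such that all pulses meeting $[t_1,\infty)$ have width at most $\tau_*$. An interval $[t,t']\subset[t_1,\infty)$ meets at most $(t'-t)/h+2$ pulses of each follower. If $M>0$ in its interior, \eqref{eq:M} gives
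\[
0\le M(t')\le M(t)-\tfrac56\alpha(t'-t)+\tfrac13\alpha h .
\]
Hence $M(t_0)=0$ for some $t_0\ge t_1$, and every later interval on which $M>0$ has length at most $2h/5$.

Let $I$ be such an interval, with $M=0$ at its left endpoint, and let $S=\int_I\chi$. By \eqref{eq:M}, $M\le2kS$ on $I$ and $\alpha|I|\le2kS$. Since $2h/5+\tau_*<h$, the interval $I$ meets at most one pulse of each follower. Let $o_{i,m}(I)\le\tau_{i,m}$ be the length of the overlap of a pulse with $I$. The Cauchy--Schwarz inequality gives
\[
\int_I M\le\frac{4k^2}{\alpha}S^2\le\frac{4k^2f}{\alpha}\sum_{i,m}\tau_{i,m}\,o_{i,m}(I).
\]
Sum this over the components $I$ of $\{M>0\}\cap[t_0,t']$ that meet $[t,t']$. Only pulses starting in $[t-h,t']$ occur, and the overlaps of one pulse add up to at most its width. As $\|\eta\|\le\sqrt{df}\,M$, we obtain \eqref{eq:drag2}. Taking $t'=t$ and using $M\le2kS$ gives \eqref{eq:drag1}.
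\end{proof}

\subsection{Control with reciprocal sensing}
\subsubsection{Proposed control law}
Follower $i$ computes, with $j$ ranging over its own edges,
\begin{align}
\sigma_{ij}&=a_{ij}\frac{P_{ij}(p_j-p_i)}{1+\|p_j-p_i\|},\label{eq:sigma}\\
\ell_{ij}(t)&=\Big(1+2\int_0^t\|\sigma_{ij}\|\Big)^{1/2},\label{eq:ell}\\
r_i&=\sum_j\frac{\sigma_{ij}}{\ell_{ij}},\qquad K_i=\max_j\ell_{ij}.\label{eq:r}
\end{align}
It uses its own sequence $0=t_{i,0}<t_{i,1}<\cdots$, whose gaps lie in some interval $[h,\bar h]\subset(0,\infty)$. The constants $h$ and $\bar h$ are arbitrary and need not be known. At time $t_{i,m}$ it starts the pulse
\begin{equation}\label{eq:pulse}
\Delta_{i,m}=\int_{t_{i,m-1}}^{t_{i,m}}r_i\,dt,\qquad
\tau_{i,m}=2\sqrt{\frac{\|\Delta_{i,m}\|}{K_i(t_{i,m})}} .
\end{equation}
A nonzero pulse thus has acceleration of norm $K_i(t_{i,m})$. While the error on an edge keeps accumulating, the weight of that edge decreases and the pulses become sharper.

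\subsubsection{Stability analysis}
\begin{Theorem}\label{thm:rec}
Let Assumptions \ref{as:sense}--\ref{as:root} hold and let sensing be reciprocal. Along every solution under \eqref{eq:u}--\eqref{eq:b} and \eqref{eq:sigma}--\eqref{eq:pulse}, the inputs and the gains $\ell_{ij}$ are bounded, $v_i-v_c\to0$, and $\int_0^\infty\|v_i-v_c\|\,dt<\infty$. The error $x$ tends to a limit $x^\infty$ with $D_{ij}x^\infty=0$ for all $(i,j)\in\mc{E}_\infty$. In particular, \eqref{eq:goal} holds if $\mc{E}_\infty$ is localizing.
\end{Theorem}
\begin{proof}
By reciprocity, $\sigma_{ji}=-\sigma_{ij}$ and $\ell_{ji}=\ell_{ij}$ on edges between followers. Keep one edge of each such pair, together with all edges to leaders, and index these edges by $e=(i,j)$. With
\[
c_e=\frac{a_{ij}}{\ell_{ij}(1+\|p_j-p_i\|)}\le\frac1{\ell_e},
\]
equations \eqref{eq:sigma}--\eqref{eq:r} become
\begin{equation}\label{eq:grad}
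r=-\sum_ec_eD_e^\top D_ex,\qquad \dot\ell_e=c_e\|D_ex\|.
\end{equation}
Let $\Lambda=\sum_e(\ell_e-1)$. This function is nondecreasing, and $\sum_i\|r_i\|\le2\dot\Lambda$. The main task is to show that $\Lambda$ is bounded.

\emph{Step 1: the widths tend to zero.} Since $\|\sigma_{ij}\|\le1\le\ell_{ij}$, we have $\|\Delta_{i,m}\|\le n\bar h$ and $\tau_{i,m}\le2\sqrt{n\bar h}$. If $K_i\to\infty$, then $\tau_{i,m}\to0$ by \eqref{eq:pulse}. If $K_i$ is bounded, then
\begin{equation}\label{eq:sum}
\frac14\sum_m\tau_{i,m}^2\le\sum_m\|\Delta_{i,m}\|\le\sum_j(\ell_{ij}(\infty)-1)<\infty .
\end{equation}
In both cases $\tau_{i,m}\to0$, so Lemma~\ref{lem:drag} applies.

\emph{Step 2: the corrections not yet executed.} Let $z(t)=\int_0^tr-b(t)$ and $H=\bar h+2\sqrt{n\bar h}$. By \eqref{eq:b} and \eqref{eq:pulse}, $z_i(t)$ is the integral of $r_i$ over $[0,t]$ against a weight with values in $[0,1]$. The weight vanishes before time $t-H$, because the corresponding pulses are complete. Setting $r=0$ at negative times, we get $\|z_i(t)\|\le\int_{t-H}^t\|r_i\|$. Hence
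\begin{equation}\label{eq:z}
\int_0^t\|z\|\le2H\Lambda(t).
\end{equation}
By \eqref{eq:err}, the variable $\xi=x+z$ satisfies $\dot\xi=r+\eta$.

\emph{Step 3: $\Lambda$ is bounded.} Suppose that $\Lambda(t)\to\infty$. For a follower with $K_i\to\infty$,
\[
\sum_{m:\,t_{i,m}\le t}\tau_{i,m}^2=4\sum_{m:\,t_{i,m}\le t}\frac{\|\Delta_{i,m}\|}{K_i(t_{i,m})}=o(\Lambda(t)),
\]
because the numerators add up to at most $2\Lambda(t)$. The other followers satisfy \eqref{eq:sum}. Thus \eqref{eq:drag2} yields
\begin{equation}\label{eq:o1}
\int_0^t\|\eta\|=o(\Lambda(t)).
\end{equation}
Let $\mc{U}=\{e:\ell_e\to\infty\}$. For $e\in\mc{U}$ we have $c_e\to0$, so \eqref{eq:z} gives
\begin{equation}\label{eq:o2}
\int_0^tc_e\|z\|=o(\Lambda(t)).
\end{equation}
Using \eqref{eq:grad}, write $\dot\xi=-\sum_{e\in\mc{U}}c_eD_e^\top D_e\xi+\omega$, where
\[
\omega=\eta+\sum_{e\in\mc{U}}c_eD_e^\top D_ez-\sum_{e\notin\mc{U}}c_eD_e^\top D_ex .
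\]
The last sum has norm at most $\sqrt2\sum_{e\notin\mc{U}}\dot\ell_e$, which is integrable on $[0,\infty)$. Together with \eqref{eq:o1} and \eqref{eq:o2}, this gives $\int_0^t\|\omega\|=o(\Lambda(t))$. Lemma~\ref{lem:length} in the Appendix and \eqref{eq:o2} now imply
\begin{align*}
\sum_{e\in\mc{U}}(\ell_e(t)-1)
&\le\sum_{e\in\mc{U}}\int_0^tc_e\big(\|D_e\xi\|+\sqrt2\|z\|\big)\\
&\le C\Big(\|\xi(0)\|+\int_0^t\|\omega\|\Big)+o(\Lambda(t))\\
&=o(\Lambda(t)).
\end{align*}
The left-hand side differs from $\Lambda(t)$ by a bounded quantity. This is a contradiction.

\emph{Step 4: convergence.} All $\ell_e$ and $K_i$ are now bounded. The widths are bounded and the starting times are separated, so only a bounded number of pulses overlap. Hence the inputs are bounded. A pulse has speed at most $K_i(t_{i,m})\tau_{i,m}/2$, so $\dot b\to0$. Since $\eta\to0$, we obtain $v_i-v_c\to0$.

By \eqref{eq:sum} and \eqref{eq:drag2}, both $\dot b$ and $\eta$ are integrable on $[0,\infty)$. So is $\dot x$, and $x$ has a limit $x^\infty$. The distances between agents are then bounded, and $c_e\ge\underline c\,a_e$ for some $\underline c>0$. By \eqref{eq:grad}, $\int_0^\infty a_e\|D_ex\|\,dt<\infty$. For a persistent edge, this forces $D_ex^\infty=0$.
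\end{proof}

\begin{Remark}
The only gain condition is $k>\delta$. The law of \cite[Theorem~1]{VT21} also uses the follower's own velocity and a bound on $v_c$, and neither is needed here. On the other hand, Theorem~\ref{thm:rec} gives no rate, since an essential edge may be absent for arbitrarily long periods. Its input bound depends on the solution and is not prescribed in advance.
\end{Remark}

\subsection{Control with directed sensing}
\subsubsection{Proposed control law}
Without reciprocity, agent $j$ may have to correct an error that only agent $i$ can see. The followers will pass this error to $j$ by copying each other's displacements. This requires some coordination.

\begin{Assumption}\label{as:T}
There is $T>0$ such that $\int_t^{t+T}a_{ij}>0$ for all $t\ge0$ and $(i,j)\in\mc{E}$. The followers share a clock. Each knows $T$, $l$, $n$, its own index and those of its neighbors.
\end{Assumption}

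No follower needs to know the edges or the desired bearings of another. Time is divided into \emph{slots} of length $2T$. A \emph{round} consists of $f+2$ slots, numbered $0,\ldots,f+1$. A \emph{sweep} consists of one round for each pair $(i,j)$ with $i\in\mc{F}$ and $j\ne i$, in lexicographic order. All pulses of sweep $q=0,1,\ldots$ have the same width $\tau_q\le T$.

Consider the round of the pair $(i,j)$. Each follower $\mu$ starts with the offset $\beta_\mu^0=0$. At the beginning of slot $m\ge1$, it chooses a new offset $\beta_\mu^m$ and starts a pulse with step $\beta_\mu^m-\beta_\mu^{m-1}$. For each edge $(\mu,\nu)$ and each $m\ge0$, it records the mean $\rho_{\mu\nu}^m$ of $p_\nu-p_\mu$ over those times in the second half of slot $m$ at which the edge is active. Its estimate of the offset of $\nu$ is
\[
\hat\beta_{\mu\nu}^m=\beta_\mu^m+\rho_{\mu\nu}^m-\rho_{\mu\nu}^0 .
\]
Follower $i$ sets $y=P_{ij}\rho_{ij}^0$ if $(i,j)\in\mc{E}$, and $y=0$ otherwise. The offsets follow two rules.
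\begin{itemize}
\item[R1.] For $1\le m\le f$, follower $i$ takes $\beta_i^m=y$. Every other follower $\mu$ takes as $\beta_\mu^m$ a vector of largest norm among the $\hat\beta_{\mu\nu}^{m-1}$, $(\mu,\nu)\in\mc{E}$.
\item[R2.] In the last slot, $\beta_i^{f+1}=y/2$, and $\beta_j^{f+1}=-\beta_j^f/2$ if $j\in\mc{F}$. All other offsets return to zero.
\end{itemize}

\subsubsection{Stability analysis}
\begin{Theorem}\label{thm:dir}
Let Assumptions \ref{as:sense}--\ref{as:T} hold and let $\mc{E}$ be localizing. Apply \eqref{eq:u}--\eqref{eq:b} with rules R1--R2.

(a) If $\tau_q=T/(q+1)$, then along every solution the inputs are bounded and \eqref{eq:goal} holds, with $x(t)=O(t^{-2})$ and $\dot x(t)=O(t^{-1})$.

(b) There is $\theta_0\in[0,1)$, depending only on $\mc{E}$ and the desired bearings, such that for $\tau_q=T\theta^q$ with $\theta_0<\theta<1$, the inputs are bounded and $x$ and $\dot x$ decay exponentially.
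\end{Theorem}
\begin{proof}
\emph{Step 1: one round.} Let $x^-$ and $x^+$ be the errors at the beginning and end of the round of $(i,j)$. Let $\varepsilon$ be the integral of $\|\eta\|$ over the round. In the second half of slot $m$ all pulses are complete, so \eqref{eq:err} gives $\|x(t)-x^--\beta^m\|\le\varepsilon$. Since $p_\nu^*-p_\mu^*$ is constant,
\begin{equation}\label{eq:read}
\|\hat\beta_{\mu\nu}^m-\beta_\nu^m\|\le4\varepsilon .
\end{equation}
For the same reason, $\|y+D_{ij}x^-\|\le2\varepsilon$ if $(i,j)\in\mc{E}$.

The following statements hold for $1\le m\le f$, with paths taken in $\mc{E}$.
\begin{itemize}
\item[i)] Each $\beta_\mu^m$ lies within $4m\varepsilon$ of $0$ or of $y$.
\item[ii)] If $\mu$ does not reach $i$, then $\|\beta_\mu^m\|\le4m\varepsilon$.
\item[iii)] If $\mu$ reaches $i$ by a path with fewer than $m$ edges, then $\|\beta_\mu^m\|\ge\|y\|-4m\varepsilon$.
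\end{itemize}
They are clear for $\mu=i$ and for leaders. They hold for $m=1$, since $\beta_\mu^1=0$ for $\mu\ne i$. The induction step for i) follows from R1 and \eqref{eq:read}. For ii), note also that no neighbor of $\mu$ reaches $i$. For iii), the chosen vector is at least as long as the estimate for the next agent on the path.

A follower $\mu$ that reaches $i$ does so with at most $f-1$ edges. By i), either $\|\beta_\mu^f-y\|\le4f\varepsilon$ or $\|\beta_\mu^f\|\le4f\varepsilon$. In the second case iii) gives $\|y\|\le8f\varepsilon$. In both cases $\|\beta_\mu^f-y\|\le12f\varepsilon$. Together with ii) and R2, this shows that
\begin{equation}\label{eq:round}
x^+=A_{ij}x^-+O(\varepsilon),\qquad \beta^m=O(\|x^-\|+\varepsilon),
\end{equation}
with constants depending only on $f$. The matrix $A_{ij}$ is as follows.
\begin{itemize}
\item If $(i,j)\notin\mc{E}$, then $A_{ij}=I$.
\item If $(i,j)\in\mc{E}$ and $j$ reaches $i$, then $A_{ij}=I-\frac12D_{ij}^\top D_{ij}$.
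\item Otherwise, $A_{ij}$ replaces $x_i$ by $x_i-\frac12D_{ij}x$ and leaves the other components unchanged.
\end{itemize}

\emph{Step 2: one sweep.} Let $A$ be the product of the $A_{ij}$ over a sweep. Order the strongly connected components of the followers topologically. All $A_{ij}$ are then block triangular in the same sense. The diagonal block of $A_{ij}$ for a component $\mc{C}$ is the identity unless $i\in\mc{C}$ and $(i,j)\in\mc{E}$. In that case it is $I-\frac12\bar D^\top\bar D$, where $\bar D$ consists of the columns of $D_{ij}$ that belong to $\mc{C}$. As $\|\bar D\|^2\le2$,
\[
\|(I-\tfrac12\bar D^\top\bar D)\zeta\|^2\le\|\zeta\|^2-\tfrac12\|\bar D\zeta\|^2 .
\]
Suppose that the diagonal block of $A$ for $\mc{C}$ preserves the norm of $\zeta$. Then each factor in turn fixes $\zeta$, and $\bar D\zeta=0$ for every edge with tail in $\mc{C}$. Lemma~\ref{lem:loc}(b) gives $\zeta=0$. Every diagonal block of $A$ thus has norm less than one, and $A$ has spectral radius $\lambda<1$. Put $\theta_0=\sqrt\lambda$.

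\emph{Step 3: convergence.} In both (a) and (b), there are constants with $\lambda<\lambda_1<\lambda_2$ and $\tau_{q+1}^2\ge\lambda_2\tau_q^2$ for large $q$. Apply Lemma~\ref{lem:drag} with $h=2T$. The integral of $\|\eta\|$ over sweep $q$ is $O(\tau_{q-1}^2)=O(\tau_q^2)$, and $\eta=O(\tau_q)$ during this sweep. By \eqref{eq:round}, the error $x^{(q)}$ at the beginning of sweep $q$ obeys
\[
x^{(q+1)}=Ax^{(q)}+O(\tau_q^2).
\]
Choose a norm $\|\cdot\|_*$ in which $A$ has induced norm at most $\lambda_1$. For large $q$,
\[
\frac{\|x^{(q+1)}\|_*}{\tau_{q+1}^2}\le\frac{\lambda_1}{\lambda_2}\,\frac{\|x^{(q)}\|_*}{\tau_q^2}+O(1).
\]
Hence $x^{(q)}=O(\tau_q^2)$. By \eqref{eq:round}, all steps of sweep $q$ are $O(\tau_q^2)$. Throughout this sweep we therefore have $x=O(\tau_q^2)$, $\dot x=\dot b+\eta=O(\tau_q)$ and $\ddot b=O(1)$. All sweeps have the same duration, so (a) and (b) follow.
\end{proof}

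\subsection{Necessity of the graph conditions}
Call the switching \emph{regular} if it has the following properties. The time axis is a union of consecutive bounded intervals of length at least $T_d>0$, on each of which $\mc{G}(t)$ is constant. Each graph that occurs does so on infinitely many of these intervals, and $\mc{E}$ is the union of their edge sets. Then $\mc{E}_\infty=\mc{E}$. Fixed graphs are included.

We now allow a much larger class of laws. A causal law is \emph{admissible} if follower $i$ uses only its own desired bearings, its own absolute position and velocity, the time, the switching signal, and arbitrary data measured or received from the agents in $\mc{N}_i(t)$. If no edge leaving a set of agents is active during an interval, that set forms an autonomous subsystem during the interval. We also require well-posedness: every solution can be continued for all time, and can be continued in agreement with any given solution of such a subsystem. Both of our laws are admissible, because the agents outside such a set obey an inclusion of the type described in Section III-A.

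A law \emph{tracks near $p^*$} if, with $w_i=0$, all its solutions satisfy $x\to0$ for every bounded $v_c$ with $\|\dot v_c\|_\infty\le\delta$ and every desired formation sufficiently close to $p^*$. Each follower is given its own bearings in the formation concerned. Using a neighborhood excludes laws in which $p^*$ is simply stored.

\begin{Theorem}\label{thm:nec}
Let the switching be regular. If some admissible law tracks near $p^*$, then Assumption~\ref{as:root} holds and $\mc{E}$ is localizing.
\end{Theorem}
\begin{proof}
Suppose that follower $i$ reaches no leader in one of the graphs. The set $\mc{S}$ of agents that it reaches there, including itself, consists of followers, and no edge of this graph leaves $\mc{S}$. Choose infinitely many disjoint intervals of length $T_d$ on which this graph is active. We construct $v_c$ and a solution one interval at a time, with $v_c=0$ outside these intervals.

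On the next interval, first fix a continuation of the motion of $\mc{S}$. It does not depend on the leaders' motion during the interval. Then let the leaders accelerate along the first axis at the rate $\pm\delta$ on the first half and $\mp\delta$ on the second half. They return to rest after a displacement of $\pm\delta T_d^2/4$. For at least one of the signs, $\|x_i\|\ge\delta T_d^2/4$ at the end of the interval. Choosing this sign every time gives a bounded $v_c$ for which $x_i\not\to0$.

Next, suppose that $\mc{E}$ is not localizing. There are then $i\in\mc{F}$ and $\zeta\in\mb{R}^{df}$ with $\zeta_i\ne0$ and $D_{\mu\nu}\zeta=0$ for all edges with $\mu\in\mc{R}_i$. On these edges, $\zeta_\nu-\zeta_\mu$ is a multiple of $g_{\mu\nu}^*$. For small $\varepsilon>0$, the formations $p^*$ and $p^*+\varepsilon\zeta$ therefore have the same leaders and give the same bearings to all followers in $\mc{R}_i$. No edge leaves $\mc{R}_i$, so the two closed loops have solutions with the same trajectory $p_i$. This trajectory cannot approach both $p_i^*$ and $p_i^*+\varepsilon\zeta_i$.
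\end{proof}

\begin{Corollary}
Let the switching be regular, and suppose that sensing is reciprocal or that Assumption~\ref{as:T} holds. An admissible law that tracks near $p^*$ exists if and only if every graph that occurs is rooted and $\mc{E}$ is localizing. In that case, there is one that uses no communication and only the measurements in Assumption~\ref{as:sense}.
\end{Corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:nec}. For sufficiency, note that $\mc{R}_\mu\subseteq\mc{R}_i$ for $\mu\in\mc{R}_i$. Hence $\mc{E}$ is localizing exactly when, for each $i$, the equations of Definition~\ref{def:loc} have full column rank in the unknowns $x_\mu$, $\mu\in\mc{R}_i\cap\mc{F}$. This persists under small changes of $p^*$. Now apply Theorem~\ref{thm:rec} or Theorem~\ref{thm:dir}(a).
\end{proof}

\section{Examples}
We illustrate the hypotheses on the five-agent formation of \cite{VT21}. The examples are analytical and involve no simulation. Up to translation, the leaders are at $p_1^*=(0,0)$ and $p_2^*=(0,2)$, and the followers are at $p_3^*=(-2,0)$, $p_4^*=(-2,2)$ and $p_5^*=(-3,1)$. The pairs $31,32$ determine agent 3, the pairs $42,34$ then determine agent 4, and the pairs $35,45$ determine agent 5.

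First, let sensing be reciprocal and alternate between the pairs $\{31,34,45\}$ and $\{32,42,35\}$. Both graphs are rooted forests. The $6\times6$ matrix $\mc{B}_{ff}$ has rank three at all times. Theorem~\ref{thm:rec} nevertheless gives \eqref{eq:goal} for every measurable alternation in which both graphs receive infinite total time.

The first law of \cite{VT21}, applied with the current neighbors, fails here even for periodic alternation. In the first graph, the leaders enter that law only through $P_{31}$, which annihilates the first axis. The maneuvers in the proof of Theorem~\ref{thm:nec}, scaled to any positive amplitude, go unnoticed while they take place and prevent convergence.

Second, let the graph run periodically through
\begin{gather*}
\{(3,1),(4,3),(5,4)\},\qquad\{(3,2),(4,2),(5,4)\},\\
\{(3,5),(4,2),(5,4)\}.
\end{gather*}
Each follower senses one agent at a time, and no edge is ever reciprocated. Follower 5 knows a single desired bearing, so even the directed bearing Laplacian of the union has a singular follower block. However, each graph is rooted, and the cycle $3\to5\to4\to3$ lets every follower reach all six edges. The union is thus localizing, and Theorem~\ref{thm:dir} applies.

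\section{Conclusions}
For leaders that translate with bounded acceleration, bearing-based tracking needs a path to the leaders at each instant, while the bearing constraints can be collected over time. Two laws that combine a velocity relay with short pulses achieve this without communication. The first assumes reciprocal sensing. The second allows directed sensing, given a common clock, numbered agents and uniformly recurrent edges. Their graph conditions are necessary for regular switching. The analysis assumes exact measurements and actuators that can produce arbitrarily short pulses. Measurement noise, prescribed input limits, collision avoidance, and directed edges that are persistent but not uniformly recurrent are left open.

\appendices
\section{Finite length of switched gradient flows}
In \cite{GT19}, the total displacement is bounded for products of relaxed projections whose relaxation parameters stay away from $0$ and $2$. We need a version in continuous time, with arbitrary nonnegative weights and an input, and we prove it directly.

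\begin{Lemma}\label{lem:length}
Let $D_1,\ldots,D_N$ be real matrices with the same number of columns. There is a constant $C$, depending only on these matrices, with the following property. Let $c_e\ge0$ be measurable and locally bounded, let $\omega$ be locally integrable, and let
\[
\dot\xi=-\sum_{e=1}^Nc_e(t)D_e^\top D_e\xi+\omega .
\]
Then, for all $t\ge0$,
\[
J(t):=\sum_{e=1}^N\int_0^tc_e\|D_e\xi\|\le C\Big(\|\xi(0)\|+\int_0^t\|\omega\|\Big).
\]
\end{Lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. After rescaling the $D_e$ and $c_e$, assume that $\|D_e\|\le1$.

It suffices to treat $\omega=0$. Indeed, with the transition matrix $\Phi$,
\[
\xi(t)=\Phi(t,0)\xi(0)+\int_0^t\Phi(t,t')\omega(t')\,dt'.
\]
The bound for $\omega=0$ applies from every initial time $t'$, so the triangle inequality and Tonelli's theorem give the general case.

Let $\omega=0$. Subtracting from $\xi$ a constant vector in the common kernel of the $D_e$ changes neither the equation nor $J$. We may therefore assume that $\xi(0)$ is nonzero and orthogonal to this kernel. Then $\xi(t)$ stays orthogonal to it, and $\max_e\|D_e\xi\|\ge\kappa\|\xi\|$ for a constant $\kappa\in(0,1]$ that depends only on the matrices.

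For a proper subset $S\subset\{1,\ldots,N\}$, split $J=J_S+J_{S^c}$ according to whether $e\in S$. Regard the terms with $e\notin S$ as an input, whose norm is at most $\dot J_{S^c}$. Apply the induction hypothesis after subtracting the projection of $\xi(0)$ onto $\bigcap_{e\in S}\ker D_e$. The remaining initial vector has norm at most a constant times $\max_{e\in S}\|D_e\xi(0)\|$. We obtain a constant $C_1\ge1$, common to all proper subsets, such that
\begin{equation}\label{eq:ind}
J_S(t)\le C_1\Big(\max_{e\in S}\|D_e\xi(0)\|+J_{S^c}(t)\Big),
\end{equation}
where an empty maximum is zero.

Normalize $\|\xi(0)\|=1$ and put $\theta=1/(4C_1)$. One of the $N+1$ disjoint intervals $(\kappa\theta^{m+1},\kappa\theta^m)$, $0\le m\le N$, contains none of the numbers $\|D_e\xi(0)\|$. Write it as $(\theta\rho,\rho)$, so that $\kappa\theta^N\le\rho\le\kappa$. Let
\[
S=\{e:\|D_e\xi(0)\|\le\theta\rho\}.
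\]
This is a proper subset, and $\|D_e\xi(0)\|\ge\rho$ for $e\notin S$.

Suppose that $J$ reaches $\rho/2$ at a time $t_1$. By \eqref{eq:ind},
\[
\rho/2\le\rho/4+(C_1+1)J_{S^c}(t_1).
\]
On $[0,t_1]$ we have $\|\xi(t)-\xi(0)\|\le J(t)\le\rho/2$, so $\|D_e\xi\|\ge\rho/2$ for $e\notin S$. Consequently,
\[
\frac{d}{dt}\|\xi\|^2=-2\sum_ec_e\|D_e\xi\|^2\le-\rho\,\dot J_{S^c},
\]
and integration gives
\[
\|\xi(t_1)\|^2\le1-\frac{(\kappa\theta^N)^2}{4(C_1+1)}=:\gamma^2,\qquad 0<\gamma<1 .
\]

By homogeneity, either $J(t)\le\|\xi(0)\|/2$ for all $t$, or there is $t_1$ with $J(t_1)\le\|\xi(0)\|/2$ and $\|\xi(t_1)\|\le\gamma\|\xi(0)\|$. In the second case, restart the argument at $t_1$. The restart times cannot accumulate, because a nonzero solution of a linear equation does not vanish in finite time. Summing the geometric series gives $J(t)\le\|\xi(0)\|/(2(1-\gamma))$ for all $t$.
\end{proof}

\end{document}
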